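\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\hel}{\mathfrak{h}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}

\title{A Lyapunov Analysis of Primal-Dual Sampling\\ for Strongly Log-Concave Regression Posteriors}
\author{Claude}
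\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated randomized primal-dual methods find the mode of a regularized regression posterior at a cost governed by the row norms of the data matrix. We prove that, for least-squares and logistic regression, a sample from the posterior can be drawn at the same cost, up to logarithmic factors. Let $\Phi$ be a $\mu$-strongly convex function on $\R^d$ that is the sum of an elastic-net penalty and of quadratic or logistic losses of linear forms $\langle a_i,x\rangle$. Without a warm start, our sampler comes within relative entropy $\varepsilon$ of $\pi\propto e^{-\Phi}$ in
\[
\tO\Big(d+\sum_i \nnz(a_i)\big(1+\|a_i\|/\sqrt{\mu}\big)\Big)
\]
expected real arithmetic operations, where $\nnz$ counts nonzero entries. The dimension, the condition number and $1/\varepsilon$ affect the number of passes over the data only through logarithms. In particular, Bayesian logistic regression with rows of bounded norm and a standard Gaussian prior can be sampled in nearly linear time. Convex Lipschitz losses may be added at a rate that is not accelerated: the unsmoothed generalized \texttt{Lasso} penalty $\lambda\|Fx\|_1$ costs $\tO(1+\lambda^2\|F\|^2/\mu)$ passes over $F$. The proof uses a Lyapunov function made of relative entropy, a transport cross term and a dual term.
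\end{abstract}

\section{Introduction}
\label{sec: intro}

Many estimators in statistics and imaging minimize a data-fitting term plus a penalty. Standard examples are the \texttt{Lasso}~\citep{tibshirani1996} and the generalized \texttt{Lasso}~\citep{tibshirani2011},
\[
\min_{x\in\R^d}\ \frac12\|Ax-b\|^2+\lambda\|x\|_1,
\qquad\qquad
\min_{x\in\R^d}\ \frac12\|Ax-b\|^2+\lambda\|Fx\|_1 ,
\]
and their logistic counterparts.\footnote{We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A \emph{pass} over a matrix is a number of operations proportional to its number of nonzero entries. The symbol $\tO$ hides a power of $\log N$, with $N$ defined in~\eqref{eqn: N}.} All of these objectives have the form
\begin{equation}
\label{eqn: Phi}
\Phi(x)=f(x)+\sum_{i=1}^m g_i(z_i),\qquad z_i=\langle a_i,x\rangle-b_i,\qquad
f(x)=\sum_{j=1}^d\Big(\frac{\alpha_j}{2}x_j^2+\lambda_j|x_j|+r_jx_j\Big).
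\end{equation}
Here $\alpha_j,\lambda_j\ge0$, and the nonzero vectors $a_i$ are the rows of a matrix $A$, which now includes the rows of any penalty matrix. Each row belongs to one of three classes:
\begin{equation}
\label{eqn: classes}
\begin{aligned}
&\text{quadratic } (i\in\mathsf Q): && g_i(z)=z^2/2,\\
&\text{logistic } (i\in\mathsf B): && g_i(z)=\log(1+e^{z}),\\
&\text{Lipschitz } (i\in\mathsf L): && g_i\text{ is any convex $1$-Lipschitz function on $\R$.}
\end{aligned}
\end{equation}
Throughout the paper, $\Phi$ is $\mu$-strongly convex for a known $\mu>0$. The submatrix of Lipschitz rows is denoted by $A_{\mathsf L}$.

The \textit{primal-dual hybrid gradient} (\texttt{PDHG}) algorithm of~\citet{chambolle2011} minimizes~\eqref{eqn: Phi} by attaching a dual variable to every row. \citet{zeng2024}, whose paper is our starting point, derive its accelerated rates from discrete Lyapunov functions. For smooth losses and $\mu$-strongly convex $f$, their linear rate amounts to $O((1+\|A\|/\sqrt\mu)\log(1/\varepsilon))$ passes. Updating one random dual variable at a time improves $\|A\|$ to the average row norm~\citep{zhang2017,chambolle2018}.

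A minimizer says nothing about uncertainty. For that, one needs samples from the posterior
\[
\pi(dx)\propto e^{-\Phi(x)}\,dx ,
\]
and it is natural to ask whether the primal-dual rates carry over. Adding noise to \texttt{PDHG}~\citep{narnhofer2022} does not settle the question, because the resulting process is biased even in continuous time~\citep{burger2024}.

Other samplers recover parts of the optimization rates. For smooth targets with condition number $\kappa$, accelerated methods use $\tO(\sqrt\kappa\,d^{1/4})$ gradients from a warm start~\citep{chen2026}; see also~\citet{yuan2026}. For $\kappa\le2$ and constant accuracy, the number of queries is subpolynomial in $d$~\citep{openai2026}. Gibbs samplers avoid a power of $d$ at a cost linear in a condition number~\citep{ascolani2024,ascolani2025}, and a dimension-free accelerated version is available for conditionally conjugate models~\citep{accgibbs}. For $m$ logistic rows of norm $R$ and a Gaussian prior, the usual spectral and coordinatewise bounds on the condition number are at least of order $mR^2/(d\mu)$, so they grow with the amount of data. Variance-reduced Langevin methods use single rows, but their bounds are polynomial in $d$ and $1/\varepsilon$~\citep{chatterji2018}. We know of no earlier sampler that attains the randomized primal-dual rate for these non-Gaussian posteriors. This paper constructs one.

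\subsection{One advantage of dual variables}

For a quadratic or logistic row, we let $y_i$ be a random variable whose equilibrium law, given $x$, has mean $g_i'(z_i)$ and variance $g_i''(z_i)$. The position moves under the force $-\nabla f(x)-A^\top y$, which is cheap to maintain, and $y_i$ is redrawn at a rate $\nu_i$. Small random kicks along $a_i$ correct for the outdated value of $y_i$. With $\mu=1$, and ignoring fluctuations and the friction that accompanies them, the motion is
\[
\ddot x+\dot x=-\nabla f(x)-\sum_i\big(2g_i'(z_i)-y_i\big)a_i,
\qquad
\dot y_i=\nu_i\big(g_i'(z_i)-y_i\big).
\]
The force thus contains an extrapolated dual variable, in the spirit of the momentum step of \texttt{PDHG}.

Random kicks inject heat, and the friction that removes it slows the sampler down. Because of the dual variable, the equilibrium variance of the kicks along $a_i$ is proportional to $g_i''(z_i)$. Friction therefore acts where the same row supplies curvature to pay for it. This balance holds row by row, which is why $\|A\|$ does not appear.

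Replacing parts of a force by velocity jumps goes back to~\citet{peters2012} and~\citet{bouchard2018}. Control variates for such jumps were introduced by~\citet{bierkens2019}, and exact jumps of small size by~\citet{monmarche2023}. Our kicks occur at a constant rate and produce a bounded friction force. We use both properties to analyze the process far from equilibrium.

\subsection{Acceleration: a Lyapunov function on probability laws}

The Lyapunov functions of~\citet{zeng2024} combine a primal distance, a dual distance and a cross term. We use
\begin{equation}
\label{eqn: lyapunov}
\mathcal E(t)=5H(t)+\dot D(t)+M(t).
\end{equation}
Here $H$ is the relative entropy of the whole state, and $D$ is half the squared Wasserstein distance from the law of $x$ to $\pi$. The use of $\dot D$ as a cross term is due to~\citet{lu2026}, who treats underdamped Langevin dynamics; see also~\citet{mitra2026} for Hamiltonian Monte Carlo. The term $M$ charges the logistic dual variables that disagree with a nearly certain posterior prediction. It is what allows us to dispense with a warm start.

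\subsection{Overview of contributions}

The following are consequences of Theorem~\ref{thm: main}. They assume that $\Phi$ is $\mu$-strongly convex, measure the error in relative entropy, and count expected operations in real arithmetic.

\begin{itemize}
\item For quadratic and logistic rows, with any elastic-net term $f$, a sample costs
\[
\tO\Big(d+\sum_{i=1}^m\nnz(a_i)\Big(1+\frac{\|a_i\|}{\sqrt\mu}\Big)\Big).
\]
Up to logarithms, this is the bound of accelerated randomized primal-dual optimization. For rows of equal norm, that norm is smaller than $\|A\|$ by a factor between $\sqrt{m/d}$ and $\sqrt m$. No incoherence or statistical assumption is made on the data.

\item Lipschitz rows add $\tO(1+\|A_{\mathsf L}\|^2/\mu)$ passes over $A_{\mathsf L}$. This covers the generalized \texttt{Lasso} with an arbitrary matrix $F$, without smoothing or linear solves. For $n$ unit rows, the penalty is accessed $\tO(n+n\lambda^2\|F\|^2/\mu)$ times, one row at a time. The Lipschitz sampler of~\citet{gopi2022} uses $\tO(n^2\lambda^2/\mu)$ such accesses. One always has $\|F\|^2\le n$, and $\|F\|^2=O(1)$ for total variation on a grid of fixed dimension. This part of our bound is not accelerated.
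\end{itemize}

\section{Preliminaries}
\label{sec: prelim}

In this section, we fix the normalization and collect classical facts from~\citet{bakry2014}, \citet{villani2009} and~\citet{ambrosio2008}. Given an accuracy $\varepsilon\in(0,1)$, set
\begin{equation}
\label{eqn: N}
N=m+d+\frac1\varepsilon+\sum_i\Big(\frac{\|a_i\|}{\sqrt\mu}+|b_i|\Big)+\sum_j\Big(\frac{\alpha_j}{\mu}+\frac{\lambda_j+|r_j|}{\sqrt\mu}\Big),
\qquad B=C_0\log N .
\end{equation}
The absolute constant $C_0$ is fixed at the end of the proof, and is large enough that $B\ge600$. The letter $C$ denotes absolute constants that do not depend on $C_0$. We write $\negl$ for any quantity bounded in absolute value by $CN^Ce^{-B/C}$. Multiplication by a fixed power of $N$ or $B$ preserves this property.

After replacing $x$ by $\sqrt\mu\,x$, we may assume that $\mu=1$, and we do so in all proofs. Then $\|\nabla\Phi(x)\|\le N^C(1+\|x\|)$. Here and below, $g_i'$ is the right derivative and $\nabla\Phi$ is the corresponding subgradient.

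\begin{defn}
The relative entropy of two probability measures is $\KL(\rho\|\pi)=\int\log(d\rho/d\pi)\,d\rho$. The quadratic Wasserstein distance is denoted by $W_2$. The Hellinger distance of two densities is $\hel(\rho,\pi)=\|\sqrt\rho-\sqrt\pi\|_{L^2}$.
\end{defn}

Relative entropy is jointly convex and lower semicontinuous. It obeys the chain rule, and does not increase when one Markov kernel is applied to both arguments. Relative to a product measure, it is at most the sum of the expected conditional relative entropies of each coordinate given the others. We also use $\hel^2\le\min\{2,\KL\}$, the bound $\|\rho-\pi\|_{L^1}\le2\hel$, and
\begin{equation}
\label{eqn: DV}
\int\psi\,d\rho\le\KL(\rho\|\pi)+\log\int e^{\psi}d\pi .
\end{equation}
A law $\rho$ on $\R^d$ with mean $\bar v$ and covariance $\Sigma$ satisfies
\begin{equation}
\label{eqn: gauss}
2\KL\big(\rho\,\|\,\mathcal N(0,I)\big)\ \ge\ \|\bar v\|^2+\tr\Sigma-d-\log\det\Sigma\ \ge\ \|\bar v\|^2 .
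\end{equation}

\begin{theorem}
\label{thm: slc}
Let $\pi\propto e^{-\Phi}$, where $\Phi$ is $1$-strongly convex with minimizer $x^\circ$. Then $W_2^2(\rho,\pi)\le2\KL(\rho\|\pi)$ for all $\rho$. If $X\sim\pi$, then $\E\|X-x^\circ\|^2\le d$, and $\Prob(|\langle a,X-\E X\rangle|>t\|a\|)\le2e^{-t^2/2}$ for all $a$ and $t>0$.
\end{theorem}

\begin{theorem}[Brenier, McCann]
\label{thm: brenier}
Let $\rho,\pi$ be densities with finite second moments. Their optimal coupling is unique, and is induced by the gradient $T$ of a convex function. The almost everywhere derivative $\nabla T\succeq0$ satisfies $\rho=(\pi\circ T)\det\nabla T$, $\rho$-almost everywhere. If $\rho_n\to\rho$ in $W_2$, then the optimal couplings of $\rho_n$ and $\pi$ converge weakly to that of $\rho$ and $\pi$.
\end{theorem}

We conclude this section with a statement from~\citet[Proposition 8.1.8 and Theorem 8.3.1]{ambrosio2008}.

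\begin{theorem}
\label{thm: continuity}
Let a weakly continuous curve of laws with finite second moments solve $\partial_t\rho_t+\dv(\rho_t\bar v_t)=0$ on a compact interval, with $\|\bar v_t\|_{L^2(\rho_t)}$ bounded. Then its speed in $W_2$ is at most $\|\bar v_t\|_{L^2(\rho_t)}$ for almost every $t$. If $\bar v$ is $C^1$, then its flow exists for $\rho_0$-almost every starting point and carries $\rho_0$ to $\rho_t$.
\end{theorem}

\section{The sampler and its entropy balance}
\label{sec: entropy}

In this section, we define the sampler and estimate the first term of~\eqref{eqn: lyapunov}. The state is $(x,v,y)$, with a velocity $v\in\R^d$ and one dual variable for each row. Let $\sigma(z)=1/(1+e^{-z})$, and let $k_i(\cdot\,|z)$ be
\[
\mathcal N(z,1)\quad(i\in\mathsf Q),\qquad
\mathrm{Bernoulli}(\sigma(z))\quad(i\in\mathsf B),\qquad
\text{the point mass at }0\quad(i\in\mathsf L).
\]
In the first two cases, $k_i(y|z)$ is $e^{yz-g_i(z)}$ times a function of $y$. The reference law is
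\[
\Pi=\pi(dx)\,\mathcal N(0,I)(dv)\prod_i k_i(dy_i|z_i).
\]
The residual $e_i$ and the rate $\nu_i$ of row $i$ are
\begin{equation}
\label{eqn: rates}
\begin{aligned}
e_i&=2\big(g_i'(z_i)-y_i\big), &\qquad \nu_i&=B^5(1+\|a_i\|) &\qquad&(i\notin\mathsf L),\\
e_i&=g_i'(z_i), & \nu_i&=B^5(1+\|A_{\mathsf L}\|^2) &&(i\in\mathsf L).
\end{aligned}
\end{equation}
Put $\tau_i=\|a_i\|e_i/\nu_i$ and $s_i=\langle a_i,v\rangle/\|a_i\|$. If $|e_i|\le B$, then $|\tau_i|\le B^{-4}$. The case $|e_i|>B$ occurs only for quadratic rows.

Let $U$ be the Huber function, defined by $U(0)=0$ and $U'(s)=\max\{-B,\min\{s,B\}\}$. Let $\gamma$ be the standard Gaussian density on $\R$, let $\gamma_U\propto e^{-U}$, and let $\gamma_J$ be $\gamma$ conditioned on $J=[-2B,2B]$. Note that $\|\gamma_U-\gamma_J\|_{L^1}=\negl$.

\begin{defn}[The sampler]
\label{defn: sampler}
Draw $x$ and $v$ independently from $\mathcal N(0,I)$, and then draw the $y_i$ independently from $k_i(\cdot\,|z_i)$. Between events, keep $y$ fixed and follow
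\begin{equation}
\label{eqn: flow}
\dot x=v,\qquad \dot v=-\nabla f(x)-A^\top y .
\end{equation}
Events are triggered by independent Poisson clocks. At rate $1$, redraw $v$ from $\mathcal N(0,I)$. For every row $i$, each of the following occurs at rate $\nu_i$.
\begin{enumerate}
\item \emph{Dual update.} Redraw $y_i$ from $k_i(\cdot\,|z_i)$.
\item \emph{Kick.} Replace $s_i$ by $s_i-\tau_iu$. If $|e_i|>B$, take $u=1$. Otherwise draw $\xi\sim\mathrm{Exp}(1)$, and let $u\ge0$ solve
\begin{equation}
\label{eqn: kick}
u+U(s_i-\tau_iu)-U(s_i)=\xi .
\end{equation}
\item \emph{Thermostat.} If $|e_i|\le B$ and $s_i\in J$, then with probability $5\tau_i^2$ redraw $s_i$ from $\gamma_J$.
\end{enumerate}
A change of $s_i$ leaves the component of $v$ orthogonal to $a_i$ fixed. The output is $x$ at time $t=B$.
\end{defn}

The flow~\eqref{eqn: flow} splits into the scalar equations
\begin{equation}
\label{eqn: scalar}
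\ddot x_j=-\alpha_jx_j-\lambda_j\sign(x_j)-q_j,\qquad q=r+A^\top y .
\end{equation}
Outside a null set of initial data, a solution consists of harmonic or parabolic arcs that cross $x_j=0$ with nonzero speed. The flow conserves energy and Lebesgue measure. The jumps preserve absolute continuity, so the state has a density $\rho_t$, with counting measure for the discrete $y_i$. The total jump rate is constant, and the force and the $L^p$ sizes of the jumps grow at most linearly in the state. Hence all moments are bounded on $[0,B]$.

We first study the kick and the thermostat in one dimension.

\begin{lemma}
\label{lem: kick}
Fix $|\tau|\le B^{-4}$, and let $P$ and $Q$ be the kernels on $\R$ of the kick~\eqref{eqn: kick} and of the thermostat. Let $\KL(\rho\|\gamma)<\infty$, and put $\hel=\hel(\rho,\gamma_J)$. For $0\le\theta\le1/2$,
\begin{equation}
\label{eqn: kick-entropy}
\KL\big(\rho+\theta(\rho P+\rho Q-2\rho)\,\big\|\,\gamma\big)
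\le\KL(\rho\|\gamma)-\theta\Big(\tau\!\int\! s\,d\rho+\tau^2\hel^2-\negl\Big)+2\theta^2 .
\end{equation}
Moreover, the function $\varphi(s)=\tau+\int(s'-s)(P+Q)(s,ds')$ satisfies
\begin{equation}
\label{eqn: kick-mean}
\Big|\int\varphi\,d\rho\Big|\le24B\tau^2(\hel+\negl).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: kick}]
Write $s'=s-\tau u$. The derivative in $u$ of the left side of~\eqref{eqn: kick} is $1-\tau U'(s')$, which is within $B^{-3}$ of $1$. Thus $u$ is well defined, $\xi/\sqrt2\le u\le\sqrt2\,\xi$, and $\E[u^2|s]\le4$. If $s\sim\gamma_U$, then the joint density of $(s,u)$ is
\[
\gamma_U(s)\big(1-\tau U'(s')\big)e^{-u-U(s')+U(s)}=\gamma_U(s')\big(1-\tau U'(s')\big)e^{-u}.
\]
With $\bar u(s)=\E[u|s]$, it follows that
\begin{equation}
\label{eqn: exact}
\gamma_UP=(1-\tau U')\gamma_U,\qquad \int\bar u\,d\gamma_U=1 .
\end{equation}
Taking expectations in~\eqref{eqn: kick} gives
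\begin{equation}
\label{eqn: drag}
\tau\big(\bar u(s)-1\big)=\tau^2\,\E\Big[\int_0^uU'(s-\tau t)\,dt\,\Big|\,s\Big].
\end{equation}
Now $\varphi(s)=-\tau(\bar u(s)-1)-5\tau^2s\one_J(s)$. By~\eqref{eqn: drag} we have $|\varphi|\le12B\tau^2$, and by~\eqref{eqn: exact} we have $\int\varphi\,d\gamma_U=0$. Since $\|\rho-\gamma_U\|_{L^1}\le2\hel+\negl$, this proves~\eqref{eqn: kick-mean}.

For the entropy, put $P_\theta=(1-2\theta)I+2\theta P$, and define $Q_\theta$ in the same way. By~\eqref{eqn: exact}, $\gamma_UP_\theta=(1-2\theta\tau U')\gamma_U$. Therefore
\begin{align*}
\KL(\rho P_\theta\|\gamma_U)
&=\KL(\rho P_\theta\|\gamma_UP_\theta)+\int\log(1-2\theta\tau U')\,d(\rho P_\theta)\\
&\le\KL(\rho\|\gamma_U)-2\theta\tau\int U'd\rho+4\theta^2 .
\end{align*}
Let $V(s)=s^2/2-U(s)=(|s|-B)_+^2/2$. For every law, its entropy relative to $\gamma$ equals its entropy relative to $\gamma_U$ plus the mean of $V$ plus a fixed constant. Hence
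\begin{equation}
\label{eqn: P}
\KL(\rho P_\theta\|\gamma)\le\KL(\rho\|\gamma)+2\theta\int\big(\Theta(s)-\tau s\big)d\rho+4\theta^2,
\qquad \Theta=\tau V'+PV-V .
\end{equation}
Taylor's formula gives
\[
\Theta(s)\le-\tau(\bar u(s)-1)V'(s)+\frac{\tau^2}{2}\E\big[u^2\one_{\{|s|+|\tau|u>B\}}\,\big|\,s\big].
\]
For $s>B$ we have $U'(s-\tau t)\ge B-|\tau|t$, so~\eqref{eqn: drag} is at least $B\tau^2/2$. For $s<-B$ it is at most $-B\tau^2/2$. Consequently,
\[
\Theta(s)\le\tau^2\Big(2\cdot\one_{\{|s|>B/2\}}-\frac{B^2}{2}\one_{J^c}(s)+\negl\Big).
\]
Any set has $\rho$-measure at most $2\hel^2$ plus twice its $\gamma_J$-measure. We obtain
\begin{equation}
\label{eqn: Theta}
\int\Theta\,d\rho\le\tau^2\Big(4\hel^2-\frac{B^2}{2}\rho(J^c)+\negl\Big).
\end{equation}

Let $\rho_J$ be $\rho$ conditioned on $J$. Redrawing from $\gamma_J$ on the event $s\in J$ lowers $\KL(\rho\|\gamma)$ by exactly $\rho(J)\KL(\rho_J\|\gamma_J)$. Furthermore,
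\[
\hel^2=2-2\sqrt{\rho(J)}\int\sqrt{\rho_J\gamma_J}
\le2-2\rho(J)\Big(1-\frac12\KL(\rho_J\|\gamma_J)\Big)
=2\rho(J^c)+\rho(J)\KL(\rho_J\|\gamma_J).
\]
By convexity,
\begin{equation}
\label{eqn: Q}
\KL(\rho Q_\theta\|\gamma)\le\KL(\rho\|\gamma)-10\,\theta\tau^2\big(\hel^2-2\rho(J^c)\big).
\end{equation}
The law in~\eqref{eqn: kick-entropy} is the average of $\rho P_\theta$ and $\rho Q_\theta$. Averaging~\eqref{eqn: P} and~\eqref{eqn: Q}, and using~\eqref{eqn: Theta} with $B^2/2\ge10$, completes the proof.
\end{proof}

Let $H=\KL(\rho_t\|\Pi)$, and let $H_x$ be the entropy of the law of $x$ relative to $\pi$. Let $H_v$ and $H_i$ be the expected conditional relative entropies of $v$ and of $y_i$, given all the other variables, with respect to $\mathcal N(0,I)$ and $k_i(\cdot\,|z_i)$. Let $\hel_i$ be the Hellinger distance from $\gamma_J$ to the conditional law of $s_i$ given $x$, $y$ and the orthogonal component of $v$. We set $\hel_i=0$ when $|e_i|>B$. The dissipation is
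\[
\mathcal D=H_v+\sum_i\nu_i\Big(\frac12H_i+\E[\tau_i^2\hel_i^2]\Big).
\]
The chain rule and the inequality for product measures give
\begin{equation}
\label{eqn: chain}
H_x+H_v\le H\le H_x+H_v+\sum_iH_i\le H_x+\mathcal D .
\end{equation}

\begin{lemma}
\label{lem: entropy}
For $0\le t_1\le t_2\le B$,
\[
H(t_2)-H(t_1)\le\int_{t_1}^{t_2}\big(-\mathcal D(t)+\negl\big)\,dt .
\]
Moreover, $H(t)$ and $\E\|x_t\|^2$ are at most $N^C$ on $[0,B]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: entropy}]
Up to a function of $y$, the negative logarithm of the density of $\Pi$ is
\[
\Big(f(x)+\sum_iy_iz_i+\frac12\|v\|^2\Big)+2\sum_{i\notin\mathsf L}\big(g_i(z_i)-y_iz_i\big)+\sum_{i\in\mathsf L}g_i(z_i).
\]
The flow conserves the first bracket and preserves volume. It therefore changes $H$ at the rate $\E\Gamma$, where
\[
\Gamma=\sum_ie_i\langle a_i,v\rangle=\sum_i\nu_i\tau_is_i .
\]

Let $\mathcal A$ be the jump generator acting on densities, and let $\Lambda=1+3\sum_i\nu_i$. For $h\le1/\Lambda$, the operator $I+h\mathcal A$ is a convex combination of the following kernels:
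\begin{itemize}
\item with weight $1/\Lambda$, a redraw of $v$ performed with probability $h\Lambda$;
\item with weight $\nu_i/\Lambda$, a dual update performed with probability $h\Lambda$;
\item with weight $2\nu_i/\Lambda$, a kick or a thermostat, each performed with probability $\theta=h\Lambda/2$.
\end{itemize}
By convexity, the first two lower $H$ by at least $h\Lambda H_v$ and $h\Lambda H_i$. For the third, condition on everything except $s_i$. If $|e_i|\le B$, Lemma~\ref{lem: kick} applies. If $|e_i|>B$, the kick is a translation, which changes the conditional relative entropy by the conditional mean of $-\tau_is_i+\tau_i^2/2$.

The last case concerns only quadratic rows, for which $e_i/2$ is a standard Gaussian under $k_i$. Since $\|a_i\|\le\nu_i/4$, inequality~\eqref{eqn: DV} gives
\[
\frac{\nu_i}{2}\E\big[\tau_i^2\one_{\{|e_i|>B\}}\big]
\le\frac{\nu_i}{2}\E\Big[\frac{e_i^2}{16}\one_{\{|e_i|>B\}}\Big]
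\le\frac{\nu_i}{2}H_i+\negl .
\]
Summing these estimates, we find that $I+h\mathcal A$ increases $H$ by at most
\[
h\big(-\E\Gamma-\mathcal D+\negl\big)+\Lambda^2h^2 .
\]

Start from $\rho_{t_1}$, and alternate $I+h\mathcal A$ with the flow for time $h$. The flow is a strongly continuous group of isometries of $L^1$, and $\mathcal A$ is bounded. By the Chernoff product formula~\citep[Theorem III.5.2]{engel2000}, the resulting laws converge to $\rho_t$ in $L^1$, uniformly in $t$, as $h\to0$. Their moments are bounded uniformly in $h$, and $\Gamma$ has quadratic growth. Hence the contributions of $\E\Gamma$ from the flow and from the jumps cancel in the limit. The functionals $H$, $H_v$ and $H_i$ are lower semicontinuous in $L^1$, and $\E[\tau_i^2\hel_i^2]$ is continuous. Fatou's lemma gives the stated inequality.

Finally, strong convexity gives $\int e^{-\Phi}\le e^{-\min\Phi}\int e^{-\|x\|^2/2}dx$. Hence
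\[
H(0)\le\E\Phi(x_0)-\min\Phi\le\frac12\E\|\nabla\Phi(x_0)\|^2\le N^C .
\]
The bound on $H(t)$ follows. The bound on $\E\|x_t\|^2$ then follows from Theorem~\ref{thm: slc} and $\|x^\circ\|\le\|\nabla\Phi(0)\|$.
\end{proof}

\section{Acceleration: the transport cross term}
\label{sec: transport}

In this section, we estimate the second term of~\eqref{eqn: lyapunov}. At each time, let $x^\star$ be the image of $x$ under the optimal map to $\pi$, so that $D=\frac12\E\|x-x^\star\|^2$. This random point plays the role that the minimizer plays in the analysis of \texttt{PDHG}.

Let $\varphi_i$ be the function of Lemma~\ref{lem: kick} with $\tau=\tau_i$, evaluated at $s_i$, and set $\varphi_i=0$ when $|e_i|>B$. Applying the generator to $v$ gives the mean acceleration
\begin{equation}
\label{eqn: w}
w=-\nabla\Phi(x)-v+\sum_{i\notin\mathsf L}\big(y_i-g_i'(z_i)\big)a_i+\sum_i\nu_i\varphi_i\frac{a_i}{\|a_i\|}.
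\end{equation}
This is an almost everywhere continuous function of the state, with linear growth. Since the state has a density, $t\mapsto w_t$ is continuous in $L^2$.

The next lemma adapts the argument of~\citet[Sections 4 and 5]{lu2026}. We give the proof because our process has jumps and its density need not be smooth.

\begin{lemma}
\label{lem: transport}
The function $D$ is Lipschitz, and $|\dot D|\le H$ almost everywhere. In the sense of distributions on $(0,B)$,
\begin{equation}
\label{eqn: lu}
\ddot D\le2H_v-H_x+\E\big[\langle x-x^\star,w\rangle+\Phi(x)-\Phi(x^\star)\big].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: transport}]
The law of $x$ solves the continuity equation with the field $\E[v|x]$. By~\eqref{eqn: gauss}, the squared $L^2$ norm of this field is at most $2H_v$. Theorems~\ref{thm: slc} and~\ref{thm: continuity} give $|\dot D|\le2\sqrt{H_xH_v}\le H$.

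For~\eqref{eqn: lu}, put $X=x+h\zeta$, where $h>0$ and $\zeta$ is an independent standard Gaussian vector. Let $p$ be the density of $X$, and let $T$ be the optimal map from $p$ to $\pi$. Put $D_h=\frac12W_2^2(p,\pi)$. Let $\bar v$, $\Sigma$ and $\bar w$ be the conditional mean of $v$, covariance of $v$ and mean of $w$, given $X$. The functions $p>0$ and $\bar v$ are smooth in space and jointly $C^1$. Dynkin's formula gives
\[
\partial_tp+\dv(p\bar v)=0,\qquad
\partial_t\bar v+(\bar v\cdot\nabla)\bar v=\bar w-\frac{\dv(p\Sigma)}{p}.
\]
Differentiating the Gaussian kernel yields
\[
-\frac{\dv(p\Sigma)}{p}=\frac1h\E\big[(v-\bar v)\langle v-\bar v,\zeta\rangle\,\big|\,X\big],
\]
which is bounded in $L^2(p)$ uniformly in time.

Let $Y_t$ be the flow of $\bar v$, started with law $p_0$. By Theorem~\ref{thm: continuity}, $Y_t$ has law $p_t$. Its first two time derivatives are bounded in $L^2$. For fixed $t$, the function $t'\mapsto\frac12\E\|Y_{t'}-T_t(Y_t)\|^2$ lies above $D_h$ and agrees with it at $t'=t$. Its second derivative is bounded uniformly in $t$. Hence $D_h$ is semiconcave, and
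\begin{equation}
\label{eqn: Dh}
\ddot D_h\le\E\|\bar v\|^2+\E\langle X-T(X),w\rangle-\int\big\langle\mathrm{id}-T,\dv(p\Sigma)\big\rangle
\end{equation}
almost everywhere, and therefore in distributions.

We integrate the last term by parts against cutoffs that increase to $1$ and whose gradients tend to zero uniformly. The cutoff error vanishes because $\E[\|X-T(X)\|\,\|\Sigma\|]<\infty$. The distributional derivative of $T$ is $\nabla T$ plus a positive semidefinite singular measure, and $\Sigma\succeq0$. Thus
\begin{align*}
-\int\big\langle\mathrm{id}-T,\dv(p\Sigma)\big\rangle
&\le\E\big[\tr\Sigma-\tr(\Sigma\nabla T)\big]\\
&\le\E\big[\tr\Sigma-d-\log\det\Sigma\big]-\E\log\det\nabla T .
\end{align*}
The second step applies $t\ge1+\log t$ to the eigenvalues of $\Sigma^{1/2}\nabla T\,\Sigma^{1/2}$. By Theorem~\ref{thm: brenier},
\[
\E\log\det\nabla T=\KL(p\|\pi)-\E\Phi(X)+\E\Phi(T(X)).
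\]
By convexity, the expected conditional relative entropy of $v$ given $X$ is at most $H_v$. Inserting these facts and~\eqref{eqn: gauss} into~\eqref{eqn: Dh}, we obtain
\[
\ddot D_h\le2H_v-\KL(p\|\pi)+\E\big[\langle X-T(X),w\rangle+\Phi(X)-\Phi(T(X))\big].
\]

Now let $h\to0$. Then $D_h\to D$ uniformly, $X\to x$ in $L^2$, and $\liminf\KL(p\|\pi)\ge H_x$. By Theorem~\ref{thm: brenier}, the pair $(x,T(X))$ converges in law to $(x,x^\star)$. Since $x^\star$ is a measurable function of $x$, Lusin's theorem gives $T(X)\to x^\star$ in probability. The convergence holds in $L^2$, because all these variables have law $\pi$. The right side of the last display is bounded above uniformly in $t$ and in $h\le1$. Fatou's lemma completes the proof.
\end{proof}

To separate the rows in~\eqref{eqn: lu}, define $z_i^\star=\langle a_i,x^\star\rangle-b_i$ and $\delta_i=z_i-z_i^\star$, and put
\begin{align*}
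S_i&=g_i(z_i^\star)-g_i(z_i)+g_i'(z_i)\delta_i\ \ge0,\\
G_i&=\delta_i\big(y_i-g_i'(z_i)\big)\one_{\{i\notin\mathsf L\}}
+\frac{144B^2e_i^2}{\nu_i}\min\big\{\delta_i^2,\ \|a_i\|\,|\delta_i|\big\}\one_{\{|e_i|\le B\}} .
\end{align*}
The term $S_i$ is the gain from the convexity of $g_i$. The term $G_i$ is the error caused by the dual variable and by friction.

\begin{lemma}
\label{lem: rows}
In the sense of distributions on $(0,B)$,
\[
\ddot D\le-\frac12H_x+4H_v+\sum_i\nu_i\E[\tau_i^2\hel_i^2]+\sum_i\E[G_i-S_i]+\negl .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: rows}]
Substitute~\eqref{eqn: w} into~\eqref{eqn: lu}. Convexity of $f$ gives
\[
\Phi(x)-\Phi(x^\star)-\langle\nabla\Phi(x),x-x^\star\rangle\le-\sum_iS_i .
\]
Since $x^\star$ is a function of $x$, we also have $-\E\langle x-x^\star,v\rangle\le2\sqrt{H_xH_v}\le\frac12H_x+2H_v$.

It remains to bound $\nu_i\E[\delta_i\varphi_i]/\|a_i\|$. Condition on everything except $s_i$, and apply~\eqref{eqn: kick-mean}. Since $\E|\delta_i|\le N^C$, this term is at most $\negl$ plus the expectation of
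\[
24B\,\frac{\|a_i\|e_i^2}{\nu_i}\,|\delta_i|\,\hel_i .
\]
This quantity vanishes when $|e_i|>B$. By Young's inequality it is at most $\nu_i\tau_i^2\hel_i^2+144B^2e_i^2\delta_i^2/\nu_i$. Since $\hel_i\le\sqrt2$, it is also at most $144B^2e_i^2\|a_i\||\delta_i|/\nu_i$. Taking the better bound at each point completes the proof.
\end{proof}

\section{The cases: quadratic, Lipschitz and logistic $g_i$}
\label{sec: cases}

In this section, we absorb the errors $G_i$ and derive the convergence rate. Let $\ell_i(x)$ be the entropy of the conditional law of $y_i$ given $x$, relative to $k_i(\cdot\,|z_i)$. By convexity, $\E\ell_i\le H_i$.

\begin{lemma}
\label{lem: easy}
For $i\in\mathsf Q$ we have $\E[G_i-S_i]\le\frac12\nu_iH_i$. For the Lipschitz rows we have $\sum_{i\in\mathsf L}\E[G_i-S_i]\le\frac14H_x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: easy}]
For a quadratic row, $S_i=\delta_i^2/2$. By~\eqref{eqn: gauss},
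\[
\delta_i\big(\E[y_i|x]-z_i\big)\le\frac{\delta_i^2}{4}+\big(\E[y_i|x]-z_i\big)^2\le\frac{\delta_i^2}{4}+2\ell_i .
\]
The second term of $G_i$ is at most $144\delta_i^2/B\le\delta_i^2/4$. Hence $\E[G_i-S_i]\le2H_i\le\frac12\nu_iH_i$.

For a Lipschitz row, $|e_i|\le1$. By~\eqref{eqn: rates} and Theorem~\ref{thm: slc},
\[
\sum_{i\in\mathsf L}\E G_i\le\frac{144}{B^3}\cdot\frac{\E\|A_{\mathsf L}(x-x^\star)\|^2}{1+\|A_{\mathsf L}\|^2}\le\frac{288}{B^3}H_x\le\frac14H_x .\qedhere
\]
\end{proof}

For a logistic row, $\delta_i$ can be large while $S_i$ is nearly zero. This is where the dual term is needed. Put
\[
c_i=\E z_i^\star,\qquad R_i=B(1+\|a_i\|),\qquad \beta=\frac1{30}.
\]
The number $c_i$ depends only on $\pi$, and $|c_i|\le N^C$. Define
\[
M_i(t)=\frac{(1+2\beta)|c_i|}{\nu_i}\cdot
\begin{cases}
\Prob(y_i=1),& c_i<-3R_i,\\
\Prob(y_i=0),& c_i>3R_i,\\
0,& |c_i|\le3R_i,
\end{cases}
\qquad\qquad M=\sum_{i\in\mathsf B}M_i .
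\]
These quantities appear only in the analysis. The sampler does not use them.

\begin{lemma}
\label{lem: logistic}
For $i\in\mathsf B$ we have $\E[G_i-S_i]+\dot M_i\le-M_i+\frac12\nu_iH_i+\negl$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: logistic}]
We drop the index $i$. Write $\sigma=\sigma(z)$, $\sigma'=\sigma(1-\sigma)$, $p=\Prob(y=1|x)$ and $\omega(\delta)=\min\{\delta^2,|\delta|\}$. Since $|g'''|\le g''$, we have $\sigma'e^{-|t|}\le g''(z+t)\le\sigma'e^{|t|}$. Integrating the lower bound twice gives
\begin{equation}
\label{eqn: S}
S\ge\sigma'\big(e^{-|\delta|}-1+|\delta|\big)\ge\frac13\sigma'\omega(\delta).
\end{equation}
The upper bound, together with~\eqref{eqn: DV} for the functions $\pm t(y-\sigma)$, gives
\begin{equation}
\label{eqn: small}
t|p-\sigma|\le\ell+\sigma't^2\qquad(0\le t\le1).
\end{equation}
If $z<-B$, then~\eqref{eqn: DV} for the function $|z|y/2$ gives $|z|p\le2\ell+2e^{-|z|/2}$, while $|z|\sigma\le e^{-|z|/2}$. The substitution $(z,y)\mapsto(-z,1-y)$ handles $z>B$. Therefore
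\begin{equation}
\label{eqn: large}
|z|\,|p-\sigma|\le2\ell+3e^{-B/2}\qquad(|z|>B).
\end{equation}

Next, $\E[e^2|x]\le4(\sigma'+|p-\sigma|)$ and $\min\{\delta^2,\|a\||\delta|\}\le(1+\|a\|)\omega(\delta)$. Since $576B^{-3}\le\beta$, inequality~\eqref{eqn: S} yields
\[
\E[G|x]\le\delta(p-\sigma)+\beta|\delta|\,|p-\sigma|+3\beta S .
\]
Let $\bar c=c$ if $|c|>3R$, and $\bar c=0$ otherwise. With $\delta^\circ=\delta+\bar c$, we get
\begin{equation}
\label{eqn: split}
\E[G|x]\le\underbrace{2|\delta^\circ|\,|p-\sigma|}_{\mathbf I}
+\underbrace{\big(-\bar c\,(p-\sigma)+\beta|\bar c|\,|p-\sigma|\big)}_{\mathbf{II}}+3\beta S .
\end{equation}
Let $\Omega$ be the event $|z^\star-c|\le B\|a\|$. By Theorem~\ref{thm: slc}, $\Prob(\Omega^c)\le2e^{-B^2/2}$.

\emph{The term $\mathbf I$.} Since $\E|\delta^\circ|^2\le N^C$, the Cauchy--Schwarz inequality shows that $\Omega^c$ contributes $\negl$. On $\Omega$ we have $|\delta^\circ|\le|z|+B\|a\|+3R$. If $|z|>B$, this is at most $5R|z|$, and~\eqref{eqn: large} gives $\mathbf I\le20R\ell+\negl$.

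If $|z|\le B$, then $|\delta^\circ|\le4R$ on $\Omega$. We also have $|\delta^\circ|\le|\delta|$ there: the two are equal when $\bar c=0$, and otherwise $|\delta^\circ|\le R$ and $|\delta|\ge2R$. Taking $t=\min\{|\delta^\circ|,1\}/12$ in~\eqref{eqn: small}, and using~\eqref{eqn: S}, gives
\[
\mathbf I\le24\max\{|\delta^\circ|,1\}\,\ell+\frac16\sigma'\omega(\delta^\circ)\le96R\ell+\frac12S .
\]
Since $96R\le\nu/2$, the two cases together give
\begin{equation}
\label{eqn: I}
\E\,\mathbf I\le\frac\nu2H_i+\frac12\E S+\negl .
\end{equation}

\emph{The term $\mathbf{II}$.} If $\bar c=0$, then $\mathbf{II}$ and $M_i$ vanish. Otherwise, by the symmetry used above, we may assume that $c<-3R$. The variable $y$ changes only at its dual updates, so $\dot M_i=(1+2\beta)|c|\,\E[\sigma-p]$. Bounding $|p-\sigma|$ by $p+\sigma$, we find
\[
\E\,\mathbf{II}+\dot M_i\le3\beta|c|\,\E\sigma-\beta|c|\,\E p\le3\beta|c|\,\E\sigma-M_i ,
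\]
where the last step uses $\beta\nu\ge1+2\beta$.

The events $\Omega^c$ and $\{z<-B\}$ contribute $\negl$ to $|c|\,\E\sigma$. On $\Omega\cap\{z\ge-B\}$, we have $z^\star\le-B-1-|c|/2$, and $\sigma(t)\le\sigma(z)/2$ for all $t\le-B-1$. On this event,
\[
S=\int_{z^\star}^{z}\big(\sigma(z)-\sigma(t)\big)dt\ge\frac{|c|\,\sigma}{4}.
\]
Consequently,
\begin{equation}
\label{eqn: II}
\E\,\mathbf{II}+\dot M_i\le12\beta\,\E S-M_i+\negl .
\end{equation}
Since $\frac12+12\beta+3\beta=1$, substituting~\eqref{eqn: I} and~\eqref{eqn: II} into~\eqref{eqn: split} completes the proof.
\end{proof}

We can now state the main result in the original scale. We count as one operation each arithmetic operation on real numbers (including rounding), each evaluation of an elementary function or of some $g_i'$, and each scalar uniform or Gaussian draw.

\begin{theorem}
\label{thm: main}
Let $\Phi$ have the form~\eqref{eqn: Phi}--\eqref{eqn: classes} and be $\mu$-strongly convex. Let $\varepsilon\in(0,1)$, and let $N$ be given by~\eqref{eqn: N}. For a suitable absolute constant $C_0$, the sampler of Definition~\ref{defn: sampler}, run in the variable $\sqrt\mu\,x$, returns a point whose law $\widehat\pi$ satisfies
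\[
\KL(\widehat\pi\|\pi)\le\varepsilon,\qquad \mu W_2^2(\widehat\pi,\pi)\le2\varepsilon .
\]
The expected number of operations is at most
\begin{equation}
\label{eqn: cost}
O\bigg(\Big[\,d+\sum_{i\notin\mathsf L}\nnz(a_i)\Big(1+\frac{\|a_i\|}{\sqrt\mu}\Big)
+\nnz(A_{\mathsf L})\Big(1+\frac{\|A_{\mathsf L}\|^2}{\mu}\Big)\Big]\log^6N\bigg).
\end{equation}
\end{theorem}

\begin{remark}
\label{rem: examples}
The theorem specializes as follows.
\begin{enumerate}
\item \emph{Logistic regression.} Take a prior $\mathcal N(0,\mu^{-1}I)$, possibly multiplied by $e^{-\lambda\|x\|_1}$, and rows with $\|a_i\|\le R$. The labels are absorbed into the signs of the rows. A sample costs $\tO(d+\nnz(A)(1+R/\sqrt\mu))$ for every data set.
\item \emph{The \texttt{Lasso}.} Suppose that $A^\top A\succeq\mu I$, and put $\kappa=\|A\|^2/\mu$. Since $\sum_i\|a_i\|\le\sqrt{md}\,\|A\|$, a sample costs $\tO(md\,(1+\sqrt{\kappa d/m}))$.
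\item \emph{Total-variation denoising.} Let $\Phi(x)=\frac12\|x-b\|^2+\lambda\|Fx\|_1$, where $F$ is the incidence matrix of a graph with $n$ edges and maximum degree $\Delta$. A sample costs $\tO(d+n(1+\lambda^2\Delta))$. The smooth penalty $\sum_l\log\cosh(\lambda(Fx)_l)$, of the type introduced by~\citet{green1990}, consists of logistic rows and an affine term. With that penalty the cost is $\tO(d+n(1+\lambda))$ on every graph.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
We take $\mu=1$. Lemmas~\ref{lem: rows}, \ref{lem: easy} and~\ref{lem: logistic}, followed by~\eqref{eqn: chain}, give
\[
\ddot D+\dot M\le-\frac14H_x-M+4\mathcal D+\negl\le-\frac14H-M+5\mathcal D+\negl .
\]
By Lemma~\ref{lem: transport}, the Lyapunov function~\eqref{eqn: lyapunov} satisfies $4H\le\mathcal E\le6H+M\le N^C$ almost everywhere. Adding five times the inequality of Lemma~\ref{lem: entropy}, we obtain, in distributions,
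\[
\dot{\mathcal E}\le-\frac14H-M+\negl\le-\frac1{24}\mathcal E+\negl .
\]
Gr\"onwall's inequality gives $H(t)\le N^Ce^{-t/24}+\negl$ for almost every $t\in(0,B)$. Lemma~\ref{lem: entropy} extends this bound to $t=B$. Hence
\[
\KL(\widehat\pi\|\pi)\le H(B)\le CN^{C-C_0/C},
\]
which is at most $1/N\le\varepsilon$ once $C_0$ is large enough. The Wasserstein bound follows from Theorem~\ref{thm: slc}.

For the cost, we store for each coordinate the values $x_j$, $v_j$, $q_j$ and the time at which it was last updated. A solution of~\eqref{eqn: scalar} is either periodic with at most two arcs per period, or has at most three arcs in total. It can therefore be advanced over any time interval in $O(1)$ operations.

An event of row $i$ reads and changes only coordinates in the support of $a_i$. Equation~\eqref{eqn: kick} is piecewise quadratic with at most three pieces, and $\gamma_J$ can be sampled by rejection in $O(1)$ expected draws. The event thus costs $O(\nnz(a_i))$. The rates are constant, so an alias table selects the next event in $O(1)$ operations. Row $i$ has $3B\nu_i$ events in expectation. The redraws of $v$ cost $O(Bd)$ in expectation, and initialization and output cost $O(d+\nnz(A))$. Substituting~\eqref{eqn: rates} and undoing the scaling gives~\eqref{eqn: cost}.
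\end{proof}

\section{Conclusion and discussion}
\label{sec: conclusion}

We have carried the Lyapunov analysis of primal-dual methods from the mode of a posterior to the posterior itself. For strongly convex least-squares and logistic models with an elastic-net penalty, sampling attains the accelerated randomized primal-dual rate up to logarithmic factors. The analysis relies on three devices: a random dual variable whose equilibrium variance equals the local curvature, a nearly exact kick with bounded friction, and a dual term in the Lyapunov function.

Access to individual rows is essential. \citet{chewi2023} prove that sampling centered Gaussians with condition number $\kappa$ requires $\Omega(\min\{\sqrt\kappa,d\})$ evaluations of $\Phi$ and $\nabla\Phi$. Every such Gaussian can be written in the form~\eqref{eqn: Phi} with quadratic rows of norm at most $\sqrt\mu$, by splitting the terms of an eigendecomposition into equal parts. Our sampler then needs only polylogarithmically many passes over these rows.

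The result has three main limitations. First, the bound for the exact generalized \texttt{Lasso} is quadratic in $\lambda\|F\|/\sqrt\mu$, and we have not proved an accelerated one. The obstacle is~\eqref{eqn: S}: a point close to a kink would feel friction but receive no curvature. Second, the accelerated part covers only quadratic and logistic losses, and it remains to be seen whether the same rate holds for all smooth convex losses. Third, we have not optimized the constants or the power of the logarithm, so the rates~\eqref{eqn: rates} are much larger than one would use in computation.

\begin{thebibliography}{99}
\small

\bibitem[Accelerated Gibbs(2027)]{accgibbs}
Accelerated Gibbs: a dimension-free ballistic sampler for conditionally-conjugate models. arXiv:2612.45195, 2027.

\bibitem[Ambrosio et~al.(2008)]{ambrosio2008}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

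\bibitem[Ascolani et~al.(2024)]{ascolani2024}
F.~Ascolani, H.~Lavenant, and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

\bibitem[Ascolani and Zanella(2025)]{ascolani2025}
F.~Ascolani and G.~Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343, 2025.

\bibitem[Bakry et~al.(2014)]{bakry2014}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bierkens et~al.(2019)]{bierkens2019}
J.~Bierkens, P.~Fearnhead, and G.~Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \em{Annals of Statistics}\em, 47(3), 2019.

\bibitem[Bouchard-C\^ot\'e et~al.(2018)]{bouchard2018}
A.~Bouchard-C\^ot\'e, S.~J. Vollmer, and A.~Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{Journal of the American Statistical Association}, 113(522), 2018.

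\bibitem[Burger et~al.(2024)]{burger2024}
M.~Burger, M.~J. Ehrhardt, L.~Kuger, and L.~Weigand. Analysis of primal-dual Langevin algorithms. arXiv:2405.18098, 2024.

\bibitem[Chambolle et~al.(2018)]{chambolle2018}
A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik, and C.-B. Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. \emph{SIAM Journal on Optimization}, 28(4), 2018.

\bibitem[Chambolle and Pock(2011)]{chambolle2011}
A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{Journal of Mathematical Imaging and Vision}, 40(1), 2011.

\bibitem[Chatterji et~al.(2018)]{chatterji2018}
N.~Chatterji, N.~Flammarion, Y.-A. Ma, P.~Bartlett, and M.~Jordan. On the theory of variance reduction for stochastic gradient Monte Carlo. In \emph{International Conference on Machine Learning}, 2018.

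\bibitem[Chen et~al.(2026)]{chen2026}
F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.

\bibitem[Chewi et~al.(2023)]{chewi2023}
S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

\bibitem[Engel and Nagel(2000)]{engel2000}
K.-J. Engel and R.~Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

\bibitem[Gopi et~al.(2022)]{gopi2022}
S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. In \emph{Conference on Learning Theory}, 2022.

\bibitem[Green(1990)]{green1990}
P.~J. Green. Bayesian reconstructions from emission tomography data using a modified EM algorithm. \emph{IEEE Transactions on Medical Imaging}, 9(1), 1990.

\bibitem[Lu(2026)]{lu2026}
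J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

\bibitem[Mitra et~al.(2026)]{mitra2026}
S.~Mitra, V.~Srinivasan, X.~Wang, and A.~Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.

\bibitem[Monmarch\'e et~al.(2023)]{monmarche2023}
P.~Monmarch\'e, M.~Rousset, and P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. \emph{Stochastics and Partial Differential Equations: Analysis and Computations}, 11, 2023.

\bibitem[Narnhofer et~al.(2022)]{narnhofer2022}
D.~Narnhofer, A.~Habring, M.~Holler, and T.~Pock. Posterior-variance-based error quantification for inverse problems in imaging. arXiv:2212.12499, 2022.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

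\bibitem[Peters and de~With(2012)]{peters2012}
E.~A. J.~F. Peters and G.~de~With. Rejection-free Monte Carlo sampling for general potentials. \emph{Physical Review E}, 85:026703, 2012.

\bibitem[Tibshirani(1996)]{tibshirani1996}
R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B}, 58(1), 1996.

\bibitem[Tibshirani and Taylor(2011)]{tibshirani2011}
R.~J. Tibshirani and J.~Taylor. The solution path of the generalized lasso. \emph{Annals of Statistics}, 39(3), 2011.

\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Yuan et~al.(2026)]{yuan2026}
B.~Yuan, W.~Guo, and Y.~Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248, 2026.

\bibitem[Zeng and Shi(2024)]{zeng2024}
X.~Zeng and B.~Shi. A Lyapunov analysis of accelerated PDHG algorithms. arXiv preprint, July 2024.

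\bibitem[Zhang and Xiao(2017)]{zhang2017}
Y.~Zhang and L.~Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. \emph{Journal of Machine Learning Research}, 18(84), 2017.

\end{thebibliography}
\end{document}
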